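# Weighted ROC Curve with Unknown Thresholds: Minimax Limits of WAUC in Cost Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. (NeurIPS 2023) extend AUC to cost-sensitive learning with a weighted AUC (WAUC) that averages over cost-optimal thresholds. They prove that their estimator is consistent when these thresholds are known. In this paper, we determine how far that guarantee can be improved when the thresholds must be learned. We assume a cost density of bounded variation and $\alpha$-Hölder score densities, with a pooled density bounded below and a posterior running from 0 to 1. With $n$ labelled scores and $n_c$ sampled costs, the minimax error is $n^{-r}+n_c^{-1/2}$ up to logarithms in $n$. Here $r=\alpha/3$ for $\alpha\le1$, $r=(2\alpha-1)/(2\alpha+1)$ for $1\le\alpha\le3/2$, and $r=1/2$ beyond. For $\alpha<3/2$, the lower bound in $n$ holds even for a known cost density, and it also limits learning with only two candidate scorers. Finally, we consider concave ROC curves, with $\alpha\ge1$ and a known $C^2$ cost density supported inside $(0,1)$. The exponent then rises to $\min\{1/2,(4\alpha-2)/(4\alpha+1)\}$, so a nonconvex threshold problem has a polynomial price in samples when $1\le\alpha<3/2$.

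## 1 Introduction

The area under the ROC curve (AUC) summarizes a scorer without reference to misclassification costs. Shao et al. [1] bring costs into the metric through a bilevel formulation. The inner level finds the best threshold for each sampled cost. The outer level averages the true positive rate times the negative score density over these thresholds.

Their statistical guarantee [1, Lemma 5.2] gives consistency for known thresholds and no rate. However, the thresholds depend on the unknown data distribution, and they solve a nonconvex problem. This leads to the following question:

> *How accurately can any method evaluate or optimize WAUC when its thresholds come from data?*

Table 1: Estimation error for $\alpha$-Hölder score densities, under the assumptions of Sec. 3. The last three rows omit logarithms.

| Setting | Smoothness | Error in $n$ | Source |
|---|---|---|---|
| Threshold law supplied | $\alpha\ge1$ | $O(n^{-1/2})$ | Remark 5.4 |
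| Concave ROC, known $C^2$ cost density supported inside $(0,1)$ | $\alpha\ge1$ | $n^{-\min\{1/2,\,(4\alpha-2)/(4\alpha+1)\}}$ | Thm. 5.7 |
| General ROC | $\alpha\le1$ | $n^{-\alpha/3}$ | Thms. 5.3, 5.5 |
| General ROC | $1\le\alpha\le3/2$ | $n^{-(2\alpha-1)/(2\alpha+1)}$ | Thms. 5.3, 5.5 |
| General ROC | $\alpha\ge3/2$ | $n^{-1/2}$ | Thms. 5.3, 5.5 |

Our contributions are as follows:

- We prove a lower bound for all WAUC estimators and construct an estimator that matches it up to logarithms. For Lipschitz densities, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-3})$ labelled examples, against $O(\epsilon^{-2})$ for ordinary AUC.
- We find the exact rate for concave ROC curves in the setting of Tab. 1. The Lipschitz sample size falls to $\Theta(\epsilon^{-5/2})$, and the smoothness threshold for the root-$n$ rate falls from $3/2$ to $5/4$.
- We transfer the lower bound to learning. We also show that one interior atom in the cost distribution rules out uniform consistency.

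## 2 Observation and Motivation

We first give the intuition, which the proofs do not rely on. Suppose that the posterior is flat on a short interval of scores, and perturb the cumulative cost there by a bump of signed height $\theta$.

**(1)** If the bump points upward, optimal thresholds skip the interval.

**(2)** If it points downward, it attracts a set of costs of size proportional to $|\theta|$.

Hence the threshold mass in the interval has a kink at $\theta=0$. WAUC evaluates a density at the thresholds, and a rough density can distinguish this interval from its surroundings. With many such intervals, WAUC contains a sum of kinks, which is hard to estimate from noisy labels. A monotone posterior excludes this construction.

## 3 Preliminaries

**Notations.** A fixed scorer gives a score $S\in[0,1]$ to an instance with label $Y\in\{0,1\}$. Let $p_y$ be the joint density of $(S,Y=y)$. We write $p=p_0+p_1$, $\eta=p_1/p$, $\pi=\int p_1$, and

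$$A(t)=\int_0^tp_1,\qquad P(t)=\int_0^tp,\qquad G=\pi-A,\qquad Z=(A,P).$$

The supremum norm is $\|\cdot\|$, summed over coordinates for pairs. The Hölder norm of order $\alpha$ is $\|\cdot\|_\alpha$, where $\alpha=1$ means Lipschitz. We put $\beta=\max\{\alpha,1\}$.

**Cost function.** For a cost ratio $c$, let $u=1-c$. The cost of threshold $t$ in [1] is

$$c\,\pi(1-\mathrm{TPR}(t))+(1-c)(1-\pi)\mathrm{FPR}(t)=A(t)-uP(t)+u(1-\pi).$$

For any continuous pair $Z$ and real $u$, let $\tau_Z(u)$ be the smallest minimizer of $A-uP$ on $[0,1]$. Let $U$ be one minus the random cost, and let $\nu_Z$ be the law of $\tau_Z(U)$.

**WAUC.** The objective $(OP0)$ of [1] is

$$\mathrm{WAUC}=\frac{J}{\pi(1-\pi)},\qquad J=\int g\,d\nu_Z,\qquad g=Gp_0. \tag{1}$$

**Assumption 3.1 (Scores).** The law belongs to the class $\mathcal P_\alpha$ defined by $\|p_0\|_\alpha,\|p_1\|_\alpha\le L$, $p\ge1/L$, $\eta(0)=0$ and $\eta(1)=1$.

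**Assumption 3.2 (Costs).** $U$ has a density $w$ in the class $\mathcal W$ of densities on $[0,1]$ whose extension by zero has total variation at most $L$.

Throughout, $L\ge L_0(\alpha)$ is a sufficiently large constant and $n$ is large. Positive constants $C,\kappa$ may change between lines. They depend only on $\alpha,L$, and also on the cost law in statements that fix it.

Assumption 3.1 gives $\pi\in[\pi_0,1-\pi_0]$ for a constant $\pi_0>0$. It also makes $\tau=\tau_Z(u)$ interior for $u\in(0,1)$, so that $\eta(\tau)=u$. Therefore

$$J=\int_0^1(1-u)\,(Gp)(\tau_Z(u))\,w(u)\,du. \tag{2}$$

## 4 Problem Formulation

We observe $n$ independent labelled scores and, independently, $n_c$ independent costs. The minimax risk is

$$\mathcal R(n,n_c)=\inf_{\widehat W}\sup_{\mathcal P_\alpha\times\mathcal W}\mathbb E|\widehat W-\mathrm{WAUC}|.$$

We write $\mathcal R_w(n)$ for the risk when $w$ is fixed and known. Three challenges arise:

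**(1)** An individual threshold can jump under an arbitrarily small perturbation. How stable is the threshold law?

**(2)** How should a density be estimated at thresholds that are themselves estimated?

**(3)** Which part of the resulting error is unavoidable?

Secs. 5.1–5.3 answer these in order, and Sec. 5.4 treats concave ROC curves.

## 5 Methodology

### 5.1 The Stability of Threshold Weighting

**Lemma 5.1.** *Under Assumptions 3.1 and 3.2, let $\hat Z=Z+\Delta$, where $\Delta$ is continuously differentiable and $\|\Delta'\|\le1/(2L)$. Let $\omega$ be the sum of the moduli of continuity of its two coordinates. For Lipschitz $\phi$, for $\gamma\in C^2(\mathbb R)$ and for $\ell\in(0,1]$,*

$$\Big|\int\phi\,d(\nu_{\hat Z}-\nu_Z)\Big|\le C\|\phi'\|\,\|\Delta'\|, \tag{3}$$

$$\Big|\int\gamma\circ P\,d(\nu_{\hat Z}-\nu_Z)\Big|\le C\,\omega(\ell)\big(\|\gamma'\|/\ell+\|\gamma''\|\big). \tag{4}$$

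By Eq. (4), a test function oscillating at scale $\ell$ is affected only by the increments of the noise at that scale. The lemma needs no monotonicity or margin condition.

### 5.2 The Estimation of WAUC

Splitting the sample changes only constants, so we use independent samples of size $n$ for the different stages.

**Definition 5.2.** Take $\alpha<2$. For $\alpha\ge2$, use the estimator for $\alpha=7/4$ with a larger $L$. Fix a smooth kernel $K$ supported on $[-1,1]$, with integral one and vanishing first and second moments, and let $K_h=K(\cdot/h)/h$.

1. From the first sample, form the empirical versions $Z_n$ of $Z$ and $\hat\pi$ of $\pi$. Extend $Z_n$ past 0 by $Z_n(-t)=6Z_n(t)-32Z_n(t/2)+27Z_n(t/3)$, and symmetrically past 1. Set
$$h=(\log n/n)^{1/(2\alpha+1)},\qquad\hat Z=(\hat A,\hat P)=K_h*Z_n,\qquad\hat G=\hat\pi-\hat A.$$
2. From the second sample, form the histogram $\hat p_0$ of $p_0$. Its bin width is $b=1/\lceil n^{1/3}\rceil$ if $\alpha\le1$, and $b=1/\lceil n^{1/2}\rceil$ otherwise.
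3. Compute $\hat J=n_c^{-1}\sum_l(\hat G\hat p_0)(\tau_{\hat Z}(u_l))$ from the sampled values $u_l$. If $w$ is known, integrate against $w$ instead.
4. Clip $\hat J$ to $[0,L]$ and $\hat\pi$ to $[\pi_0,1-\pi_0]$, and substitute them in Eq. (1).

Define

$$\rho_n=\begin{cases}(\log n/n)^{\alpha/3},&0<\alpha\le1,\\(\log n/n)^{(2\alpha-1)/(2\alpha+1)},&1<\alpha<3/2,\\n^{-1/2}(\log n)^{3/2},&\alpha=3/2,\\n^{-1/2},&\alpha>3/2.\end{cases}$$

**Theorem 5.3.** *The estimator of Definition 5.2 has expected absolute error at most $C(\rho_n+n_c^{-1/2})$, uniformly over $\mathcal P_\alpha\times\mathcal W$. For known $w$, the second term is absent.*

*Remark 5.4.* If $\nu_Z$ is supplied and $\alpha\ge1$, then $\nu_Z$ has a bounded density because $\eta(\tau_Z(u))=u$. Step 3 of Sec. B.2, with $b\asymp n^{-1/2}$, then gives error $O(n^{-1/2})$.

### 5.3 The Lower Bound

**Theorem 5.5.** *For every fixed $w\in\mathcal W$, we have $\mathcal R_w(n)\ge\kappa n^{-1/2}$. If $\alpha<3/2$, then also*

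$$\mathcal R_w(n)\ge\kappa\,\rho_n/\log n.$$

*Moreover, $\mathcal R(n,n_c)\ge\kappa n_c^{-1/2}$ for every $n$.*

Since $\mathcal R(n,n_c)\ge\mathcal R_w(n)$, Thms. 5.3 and 5.5 match within a factor $\log n$ for $\alpha<3/2$, and within constants for $\alpha>3/2$. Some regularity of the cost law is necessary.

**Proposition 5.6.** *If the cost law is known and has an atom in $(0,1)$, the minimax risk over $\mathcal P_\alpha$ is bounded below by a positive constant for all $n$.*

### 5.4 The Price of a Nonconvex Inner Problem

Let $\mathcal P_\alpha^\uparrow\subset\mathcal P_\alpha$ consist of the laws with nondecreasing $\eta$. Equivalently, the ROC curve is concave, or every inner problem is convex in the rank $P(t)$.

**Theorem 5.7.** *Let $\alpha\ge1$. Let $w\in\mathcal W$ be known, twice continuously differentiable, and supported in a compact subset of $(0,1)$. The minimax risk over $\mathcal P_\alpha^\uparrow$ is of exact order*

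$$n^{-\min\{1/2,\ (4\alpha-2)/(4\alpha+1)\}}.$$

For the same $w$ and every $\alpha\in[1,3/2)$, this is polynomially smaller than the lower bound of Thm. 5.5.

## 6 Consequence for WAUC Learning

**Corollary 6.1.** *Fix $\alpha<3/2$ and a known $w\in\mathcal W$. A learner sees $n$ labelled instances and chooses between two scorers, each of whose score-label laws lies in $\mathcal P_\alpha$. Its minimax expected loss in WAUC, relative to the better scorer, lies between $\kappa\rho_n/\log n$ and $C\rho_n$.*

This concerns the population objective $(OP0)$ and holds with unlimited computation. It therefore applies to any bilevel algorithm that chooses between these scorers, regardless of how fast it reaches a stationary point of its empirical surrogate.

## 7 Conclusion

This paper determines the minimax exponents for WAUC with learned thresholds under Assumptions 3.1 and 3.2. Learning the thresholds changes the attainable rate, and their nonconvexity makes it polynomially worse when $1\le\alpha<3/2$. We leave open the exact logarithms for $\alpha\le3/2$, the concave case with $\alpha<1$, and adaptation to unknown $\alpha$.

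## A Related Work

**ROC curve & WAUC.** Averaging over cost-optimal thresholds underlies the H-measure [2] and the threshold choice methods of [3]. Estimation bounds for a preselected weight function appear in [4]. The recent weighted AUC of [5] uses a decision policy as its weight and leaves inference for an estimated policy open. The objective studied here is due to [1]. We know of no earlier minimax rate for it.

**Isotonic projection.** The threshold law is determined by the isotonic projection of $\eta$. Jankowski [6] obtains root-$n$ limits for linear functionals of such a projection at a fixed density, under conditions on its flat and curved regions. Söhl [7] proves central limit theorems uniformly over test functions for a decreasing density. Dai et al. [8] find the exponent $\alpha/3$, for $1\le\alpha\le2$, in the pointwise bias of isotonic regression. Our lower bound concerns all estimators, uniformly over laws that need not be monotone.

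**Proof techniques.** Lemma 5.1 combines two classical ideas, order preservation of isotonic regression and Marshall's lemma, in the manner of nonlinear interpolation. The extension in Definition 5.2 is Hestenes' reflection. Moment matching comes from [9, 10]. The proof of Thm. 5.7 adapts the methods of [11, 12] for quadratic functionals, since WAUC then behaves like a quadratic functional of half a derivative.

## B Proofs for Sections 5 and 6

### B.1 Proof of Lemma 5.1

If $\tilde f-f$ is strictly decreasing, every minimizer of $\tilde f$ is at least every minimizer of $f$. Since $\hat P'\ge1/(2L)$, both $\tau_Z$ and $\tau_{\hat Z}$ are therefore nondecreasing.

**Eq. (3).** Let $e=\|\Delta'\|>0$ and $u\in[0,1]$. The function $(\hat A-(u+s)\hat P)-(A-uP)$ has derivative $\Delta_A'-u\Delta_P'-s\hat P'$. This is negative for $s=3Le$ and positive for $s=-3Le$. Hence

$$\tau_{\hat Z}(u-3Le)\le\tau_Z(u)\le\tau_{\hat Z}(u+3Le).$$

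For each $t$, the events $\{\tau_Z(U)\le t\}$ and $\{\tau_{\hat Z}(U)\le t\}$ thus agree unless $U$ lies in an interval of length $6Le$. Since $w\le L$, the two distribution functions differ by at most $Ce$. Integration by parts gives Eq. (3).

**Eq. (4).** Constants do not affect minimizers, so assume $\Delta(0)=0$. Then $\|\Delta\|\le2\omega(\ell)/\ell$. Extend $\Delta$ by a constant to the right and put

$$\Delta_1(t)=\ell^{-1}\int_0^\ell\Delta(t+s)\,ds,\qquad Z_1=(A_1,P_1)=Z+\Delta_1.$$

We have $\|\Delta_1'\|\le\omega(\ell)/\ell\le\|\Delta'\|$, $\|\Delta-\Delta_1\|\le\omega(\ell)$ and $\|\Delta_1\|\le\|\Delta\|$. By Eq. (3), replacing $Z$ with $Z_1$ costs at most $C\|\gamma'\|\omega(\ell)/\ell$.

To compare $Z_1$ with $\hat Z$, define the nondecreasing functions $x_1=P_1\circ\tau_{Z_1}$ and $\hat x=\hat P\circ\tau_{\hat Z}$. Replacing $P\circ\tau_{Z_1}$ and $P\circ\tau_{\hat Z}$ by them costs at most $2\|\gamma'\|\|\Delta\|$.

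The optimal values $V_1(u)=\min(A_1-uP_1)$ and $\hat V(u)=\min(\hat A-u\hat P)$ are concave and Lipschitz. They satisfy $V_1'=-x_1$ and $\hat V'=-\hat x$ almost everywhere, and $|V_1-\hat V|\le\omega(\ell)$ on $[0,1]$. Now

$$\gamma(\hat x)-\gamma(x_1)=(V_1-\hat V)'\,\Gamma,\qquad\Gamma=\int_0^1\gamma'\big((1-s)x_1+s\hat x\big)\,ds.$$

Each $(1-s)x_1+s\hat x$ is monotone, with range of length at most 2. Hence $\Gamma$ has variation at most $2\|\gamma''\|$, and $\Gamma w$, extended by zero, has variation at most $C(\|\gamma'\|+\|\gamma''\|)$. Integration by parts yields

$$\Big|\int(\gamma(\hat x)-\gamma(x_1))\,w\Big|\le C\omega(\ell)(\|\gamma'\|+\|\gamma''\|).\qquad\square$$

### B.2 Proof of Theorem 5.3

The Hölder classes are nested up to a change of $L$, so assume $\alpha<2$. Write $\Delta=\hat Z-Z$, $\nu=\nu_Z$ and $\hat\nu=\nu_{\hat Z}$.

**Step 1: Smoothing bounds.** The extension in Definition 5.2 is linear and reproduces quadratics. Up to constants, it preserves supremum norms, moduli of continuity and $\|Z\|_{1+\alpha}$. Taylor's formula gives

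$$\|\mathbb E\hat Z-Z\|\le Ch^{1+\alpha},\qquad\|\mathbb E\hat Z'-Z'\|\le Ch^\alpha,\qquad\|\mathbb E\hat Z'\|_\alpha\le C.$$

For $j=0,1,2$, each coordinate of $\hat Z^{(1+j)}(t)$ is an average of independent terms. These are bounded by $Ch^{-1-j}$ and have variance at most $Ch^{-1-2j}$. Bernstein's inequality on a polynomially fine grid gives an event $\mathcal E$, of probability at least $1-C/n$, on which

$$\|(\hat Z-\mathbb E\hat Z)^{(1+j)}\|\le C\sqrt{\log n/(nh^{1+2j})}=Ch^{\alpha-j}.$$

By interpolation between these three bounds, on $\mathcal E$ we have

$$\|\Delta'\|\le Ch^\alpha,\qquad\|\hat Z'\|_\alpha\le C. \tag{5}$$

Because of clipping, $\mathcal E^c$ contributes $O(1/n)$ to the risk. The Dvoretzky–Kiefer–Wolfowitz inequality and $h^{1+\alpha}=\sqrt{h\log n/n}$ give

$$\mathbb E\|\hat G-G\|+\mathbb E|\hat\pi-\pi|\le Cn^{-1/2}. \tag{6}$$

We also use [13, Prop. 2.1]. For a VC class of functions bounded by 1, with variances at most $\sigma^2\le1$, the expected uniform deviation of empirical means is at most $C(\sigma\sqrt{\log(e/\sigma)/n}+\log(e/\sigma)/n)$.

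Apply this to indicators of intervals of length at most $\ell$, with and without the factor $Y$. Extension and convolution multiply the resulting modulus by at most a constant. The bias adds $Ch^{1+\alpha}$. Thus the modulus of $\Delta$ satisfies

$$\mathbb E\,\omega(\ell)\le C\sqrt{\ell\log(e/\ell)/n}\qquad(h\le\ell\le1). \tag{7}$$

**Step 2: Error in the threshold law.** The function $\gamma=g\circ P^{-1}$ satisfies $\|\gamma\|_\alpha\le C$. Extend it to $\mathbb R$ with a comparable norm, and let $\gamma_\ell=K_\ell*\gamma$. Let $\ell_*$ be the smallest power of two that is at least $(\log n/n)^{1/(2\beta+1)}$. Then $\ell_*\ge h$. Decompose over dyadic scales:

$$\gamma=\gamma_1+\sum_{\ell_*\le\ell\le1/2}(\gamma_\ell-\gamma_{2\ell})+(\gamma-\gamma_{\ell_*}).$$

The term at scale $\ell$, including $\gamma_1$ at scale 1, has $i$-th derivative bounded by $C\ell^{\alpha-i}$ for $i=1,2$. On $\mathcal E$, Eq. (4) bounds its contribution to $\int g\,d(\hat\nu-\nu)$ by $C\ell^{\alpha-2}\omega(\ell)$. By Eq. (7), the expected sum is at most

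$$Cn^{-1/2}\sum_{\ell_*\le\ell\le1}\ell^{\alpha-3/2}\sqrt{\log(e/\ell)}\le C\rho_n.$$

If $\alpha\le1$, the remainder $\gamma-\gamma_{\ell_*}$ is bounded by $C\ell_*^\alpha\le C\rho_n$. If $\alpha>1$, its derivative is bounded by $Ch^{\alpha-1}$, so Eqs. (3) and (5) bound its contribution by $Ch^{2\alpha-1}\le C\rho_n$. Therefore

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\Big|\int g\,d(\hat\nu-\nu)\Big|\Big]\le C\rho_n.$$

**Step 3: Error in the density and the costs.** The histogram is nonnegative and independent of the first sample. It satisfies $\mathbb E\hat p_0(t)\le L$ and $\mathbb E\hat p_0(t)^2\le L^2+L/(nb)\le C$. By Eq. (6), replacing $\hat G$ with $G$ in $\hat J$ costs $Cn^{-1/2}$. Replacing the average over costs with its integral then costs $Cn_c^{-1/2}$.

It remains to estimate $\int g\,d\hat\nu$ by $\int G\hat p_0\,d\hat\nu$. Given the first sample, the latter is an average of $n$ independent terms. Its bias is at most $Cb^{\min\{\alpha,1\}}$, and its variance is at most

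$$\frac{L}{nb}\sum_{\text{bins }B}\hat\nu(B)^2.$$

If $\alpha\le1$, the sum is at most 1. The error is then at most $C(b^\alpha+(nb)^{-1/2})\le Cn^{-\alpha/3}$.

If $\alpha>1$, Eq. (5) shows that $\hat\eta=\hat A'/\hat P'$ is $C$-Lipschitz and within $Ch^\alpha$ of $\eta$. An interior threshold satisfies $\hat\eta(\tau_{\hat Z}(u))=u$. A threshold at 0 forces $u\le Ch^\alpha$, and one at 1 forces $u\ge1-Ch^\alpha$. Hence each bin has mass at most $Cb$, apart from an extra $Ch^\alpha$ in the two end bins. The variance is at most $C(1+h^{2\alpha}/b)/n\le C/n$, since $h^{2\alpha}\le(\log n/n)^{2/3}$.

Adding these errors and using Eq. (6) for $\hat\pi$ completes the proof. $\square$

### B.3 Proof of Theorem 5.5

We generate laws as follows. Let $X$ be uniform on $[0,1]$, let $\Pr(Y=1\mid X=x)=e(x)$, and let $S=T(X)$, where $T(x)=\int_0^x1/q$ and $T(1)=1$. Then $p\circ T=q$ and $\eta\circ T=e$. If $x^*(u)$ is the smallest minimizer of $\int_0^x(e-u)$, Eq. (2) becomes

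$$J=\int_0^1(1-u)\,\bar G(x^*(u))\,q(x^*(u))\,w(u)\,du,\qquad\bar G(x)=\int_x^1e. \tag{8}$$

Steps 1–4 treat $\alpha<3/2$.

**Step 1: The family.** Since $w$ has bounded variation, it is bounded below by a positive constant on some interval $[u_0,u_0+c_0]\subset(0,1)$. Set

$$N=\lceil(n/\log n)^{1/(2\beta+1)}\rceil,\quad h=\frac1{3N},\quad a=c_0h^\beta,\quad x_j=\frac13+jh,\quad u_j=u_0+ja.$$

Fix three smooth functions on $[0,1]$:

- $E$ is nondecreasing. It equals 0 near 0, $1/2$ on $[1/4,3/4]$, and 1 near 1.
- $\Psi(y)=d\,(1-(y-\frac12)^2)\chi(y)$. Here $0\le\chi\le1$ is supported in $(1/4,3/4)$ and equals 1 on $[3/8,5/8]$. The constant $d\in(0,1)$ is small enough that $|\Psi'|\le1/2$.
- $k$ is nonzero, takes values in $[0,1]$, and is supported in $(3/8,5/8)$.

For $\theta\in[-1,1]^N$, $0\le j<N$ and $y\in[0,1]$, define

$$e_\theta(x_j+hy)=u_j+a\big(E(y)-\theta_j\Psi'(y)\big),\qquad k_h(x_j+hy)=k(y).$$

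On $[0,1/3]$ put $e_\theta(x)=u_0E(3x)$, and on $[2/3,1]$ put $e_\theta(x)=u_N+(1-u_N)E(3x-2)$. Put $k_h=0$ on both intervals. Finally, let

$$q=q_0(1+\varepsilon k_h),\qquad q_0=\int_0^1(1+\varepsilon k_h)^{-1},\qquad\varepsilon\in\{0,h^\alpha\}.$$

All pieces join smoothly. Since $a\le h^\beta$ and $\varepsilon\le h^\alpha$, both $e_\theta$ and $q$ have bounded $\alpha$-Hölder norm. Also $1/2\le q\le2$ and $q_0\ge1/2$. Hence all these laws belong to $\mathcal P_\alpha$ for $L\ge L_0(\alpha)$. Because $\int\Psi'=0$, the prior $\pi$ does not depend on $\theta$.

**Step 2: An exact kink.** On cell $j$, the function $e_\theta$ takes values in $[u_j,u_{j+1}]$. It is at most $u_j$ to the left and at least $u_{j+1}$ to the right. So for $u=u_j+av$ with $v\in(0,1)$, we have $x^*(u)=x_j+hy^*(v)$, where $y^*(v)$ minimizes

$$H(y)=R(y)-\theta_j\Psi(y)-(v-\tfrac12)(y-\tfrac12),\qquad R(y)=\int_{1/2}^y(E-\tfrac12).$$

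Note that $R\ge0$, and that $R=0$ on $[1/4,3/4]$.

If $\theta_j\le0$, then $H$ is concave on $[3/8,5/8]$. It has no minimizer inside that interval unless $\theta_j=0$ and $v=1/2$.

If $\theta_j>0$, a minimizer $y\in(3/8,5/8)$ must satisfy $v-\frac12=2d\theta_j(y-\frac12)$. Conversely, for every $z\in[0,1]$,

$$H(z)\ge-d\theta_j+d\theta_j(z-\tfrac12)^2-(v-\tfrac12)(z-\tfrac12),$$

with equality on $[3/8,5/8]$. So any $y\in(3/8,5/8)$ that satisfies this equation is the unique minimizer. In both cases, changing variables gives

$$\int_0^1k(y^*(v))\,dv=c_1(\theta_j)_+,\qquad c_1=2d\int k>0. \tag{9}$$

On cell $j$, the function $\bar G$ depends only on $\theta_j$. It is within $h$ of $\bar G(x_{j+1})$, which does not depend on $\theta$. For $u\notin[u_0,u_N]$, neither $x^*(u)$ nor $\bar G(x^*(u))$ depends on $\theta$. Thus Eq. (8) splits as

$$J/q_0=J_{\rm out}+\sum_jB_j(\theta_j)+\varepsilon\sum_jD_j(\theta_j). \tag{10}$$

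Here $B_j=\int_{u_j}^{u_{j+1}}(1-u)\bar G(x^*)w\,du$, and $D_j$ is the same integral with the extra factor $k_h(x^*)$. The term $J_{\rm out}$ is constant. None of $J_{\rm out},B_j,D_j$ depends on $\varepsilon$.

As $\theta_j$ varies, $B_j$ changes by at most $Cah$, and $0\le D_j\le Ca$. By Eq. (9),

$$D_j(\theta_j)=c_1a\lambda_j(\theta_j)_++O\big(a(h+\mathrm{osc}_jw)\big), \tag{11}$$

where $\lambda_j=(1-u_j)\bar G(x_{j+1})w(u_j+a/2)\ge\kappa$, and $\mathrm{osc}_jw$ is the oscillation of $w$ on $[u_j,u_{j+1}]$. The error terms sum to $O(a)$, since $w$ has bounded variation.

**Step 3: Separating two priors.** We use [10, Lemma 1] together with Bernstein's approximation theorem. For every large even $M$, there are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree through order $M$ and which satisfy $\int|t|\,d(\mu_1-\mu_0)\ge\kappa/M$. By symmetry, the same holds for $t_+$ with half the constant.

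Take $M\asymp\log n$, with a constant fixed in Step 4, and give $\theta$ the prior $\mu_0^{\otimes N}$ or $\mu_1^{\otimes N}$. By Eq. (11), the two means of $\sum_jD_j$ differ by at least $\kappa Na/M-Ca$. Since $N/M\to\infty$, this is at least $\kappa Na/M$ for a smaller $\kappa$.

The difference between the two means of Eq. (10) is affine in $\varepsilon$. So for at least one $\varepsilon\in\{0,h^\alpha\}$, its absolute value is at least

$$s=\kappa h^\alpha Na/M\asymp h^{\alpha+\beta-1}/\log n\asymp\rho_n/\log n.$$

Fix that $\varepsilon$. Under either prior, independence bounds the standard deviation of Eq. (10) by $C\sqrt N\,a(h+h^\alpha)$. Its ratio to $s$ is at most

$$CM\big(h^{3/2-\alpha}+h^{1/2}\big),$$

which tends to zero because $\alpha<3/2$. Hence WAUC concentrates within $o(s)$ of two values that are at least $s$ apart.

**Step 4: The priors are indistinguishable.** The map $T$ is now fixed, so we may observe $(X_i,Y_i)$. Condition on all $X_i$, whose law does not depend on $\theta$. Under either prior, the labels in different cells are independent.

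Suppose cell $j$ contains $n_j$ points. Relative to $\theta_j=0$, its likelihood ratio is $\prod_i(1+\theta_j\zeta_i)$, where

$$\zeta_i=-a\,\Psi'\Big(\frac{X_i-x_j}h\Big)\frac{Y_i-e_0(X_i)}{e_0(X_i)(1-e_0(X_i))}.$$

Under $\theta_j=0$, the $\zeta_i$ are independent and centered, with variance at most $Ca^2$. Products over distinct subsets of them are therefore orthogonal. Moment matching cancels all products of at most $M$ factors. So the squared $L^2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{m>M}\binom{n_j}m(Ca^2)^m.$$

Now $\mathbb E\binom{n_j}m\le(nh)^m/m!$ and $nha^2\le\log n$. The expectation of the last display is at most $4\sum_{m>M}(C\log n)^m/m!$. This is at most $n^{-2}$ once $M/\log n$ is a large enough constant.

Each cell thus contributes at most $1/n$ to the expected conditional total variation distance. The distance between the two mixtures is at most $N/n\to0$.

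By Step 3, an estimator with expected error $o(s)$ would yield a test between the mixtures with vanishing error. No such test exists, so $\mathcal R_w(n)\ge\kappa s$.

**Step 5: The parametric terms.** Take $e(x)=x$ and $T'=1+\varepsilon\phi$, with $\phi$ smooth and of mean zero. These laws lie in $\mathcal P_\alpha^\uparrow$ for small $\varepsilon$, and they have $\pi=1/2$. Eq. (8) gives

$$J=\int\frac{m(u)w(u)}{1+\varepsilon\phi(u)}\,du,\qquad m(u)=\frac{(1-u)(1-u^2)}2.$$

The function $mw$ is not almost everywhere constant, since it is nonzero and tends to zero at 1. So some $\phi$ makes $dJ/d\varepsilon\ne0$ at zero. The densities $p_1=pP$ and $p_0=p(1-P)$ are $1+O(\varepsilon)$ times their values at $\varepsilon=0$. Le Cam's two-point method with $\varepsilon=\kappa n^{-1/2}$ gives the bound $\kappa n^{-1/2}$.

Finally, fix $\varepsilon=0$ and compare $w_\pm(u)=1\pm\kappa n_c^{-1/2}(2u-1)$. Since $m$ is strictly decreasing, $J$ changes by order $n_c^{-1/2}$. The same method gives the bound in $n_c$. $\square$

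### B.4 Proof of Proposition 5.6

Let $U$ have mass $\mu>0$ at $u_0\in(0,1)$. Take $p\equiv1$. Let $\eta_0$ be smooth, run from 0 to 1, equal $u_0$ on $[1/3,2/3]$, and increase strictly elsewhere. Let $\phi$ be smooth, positive on $(1/3,2/3)$ and zero elsewhere. Compare $\eta_\pm=\eta_0\pm\varepsilon\phi$.

At $u_0$, the thresholds are $1/3$ and $2/3$ respectively. At any other $u$, they agree for small $\varepsilon$. By dominated convergence, the difference in $J$ tends to $\mu u_0(1-u_0)/3$ as $\varepsilon\to0$, while the class priors share a limit. For fixed $n$, the total variation distance between the samples tends to zero. The two-point method finishes the proof. $\square$

### B.5 Proof of Theorem 5.7

Put $\Lambda(u)=\int_0^u(1-v)w(v)\,dv$, extended by constants to $\mathbb R$. When $\eta$ is nondecreasing and Lipschitz, changing variables in Eq. (2) gives

$$J=\int_0^1Gp\,(\Lambda\circ\eta)'. \tag{12}$$

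**Upper bound.** By nesting, assume $1\le\alpha\le5/4$. Form $\hat Z,\hat G$ as in Definition 5.2, and put $\hat p=\hat P'$ and $\hat\eta=\hat A'/\hat p$. Output zero if $\min\hat p<1/(2L)$. Work conditionally on the first sample, on $\mathcal E$, and define

$$F=\Lambda(\hat\eta)+\Lambda'(\hat\eta)\frac{p_1-\hat\eta p}{\hat p}.$$

Eq. (5) and Taylor's formula give $\|F\|_\alpha\le C$ and $\|F-\Lambda(\eta)\|\le Ch^{2\alpha}$.

By the support condition on $w$, there is a constant $\delta>0$ such that $F$ and $\Lambda(\eta)$ equal the same constants on $[0,\delta]$ and on $[1-\delta,1]$. Fix a smooth cutoff $\chi$, compactly supported in $(0,1)$ and equal to 1 on $[\delta,1-\delta]$. Let $f=\chi\hat Gp$. Integrating by parts in Eq. (12), with $\|(Gp)'\|\le C$, gives

$$\Big|J-\int fF'\Big|\le Ch^{2\alpha}+C\|\hat G-G\|.$$

By Eq. (6), the right side has expectation $O(n^{-1/2})$.

Let $(e_k)_{k\in\mathbb Z}$ be the complex Fourier basis on $[0,1]$. The coefficients of $f$ and $F'$ are

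$$a_k=\mathbb E[(\chi\hat G\bar e_k)(S)],\qquad b_k=\int(\Lambda\circ\hat\eta)'\bar e_k-\mathbb E\Big[\Lambda'(\hat\eta(S))\frac{Y-\hat\eta(S)}{\hat p(S)}\bar e_k'(S)\Big].$$

Estimate them by empirical means $\hat a_k$ and $\hat b_k$ from two fresh independent samples. Set $\hat J=\mathrm{Re}\sum_{|k|\le N}\hat a_k\overline{\hat b_k}$.

Both $f$ and $F'$ are compactly supported in $(0,1)$. Their Hölder bounds give

$$\sum_{M<|k|\le2M}|a_k|^2\le CM^{-2\alpha},\qquad\sum_{M<|k|\le2M}|b_k|^2\le CM^{2-2\alpha}.$$

Cauchy–Schwarz on dyadic blocks bounds the truncation bias by $CN^{1-2\alpha}$.

Since $p$ is bounded, Parseval's identity gives, for any coefficients $z_k$,

$$\mathrm{Var}\sum z_k\hat a_k\le\frac Cn\sum|z_k|^2,\qquad\mathrm{Var}\sum z_k\hat b_k\le\frac Cn\sum k^2|z_k|^2.$$

Write $\hat a_k\overline{\hat b_k}-a_k\bar b_k=(\hat a_k-a_k)\overline{\hat b_k}+a_k\overline{(\hat b_k-b_k)}$. Since $\sum|b_k|^2$ and $\sum k^2|a_k|^2$ are bounded, we obtain $\mathrm{Var}\,\hat J\le C(n^{-1}+N^3n^{-2})$. Choose $N=\lceil n^{2/(4\alpha+1)}\rceil$, then clip and normalize as in Definition 5.2. This gives the claimed rate.

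**Lower bound.** Step 5 of Sec. B.3 gives $\kappa n^{-1/2}$, so assume $1\le\alpha<5/4$. Take a closed interval inside $(0,1)$ on which $w$ is bounded below. Divide it into cells $[t_j,t_j+h]$, where now $h\asymp n^{-2/(4\alpha+1)}$.

Fix a smooth nonzero $\phi$ of mean zero, compactly supported in $(0,1)$. For signs $\xi_j$, define

$$\phi_\xi(t)=\xi_j\phi\Big(\frac{t-t_j}h\Big),\qquad\psi_\xi(t)=\xi_j\phi'\Big(\frac{t-t_j}h\Big)$$

on cell $j$, and zero off the cells. With $a=c_0h^\alpha$, let

$$p=1+a\phi_\xi,\qquad p_1=t+a\psi_\xi.$$

For small $c_0$, we have $\eta'=1+O(a/h)>0$, and the law belongs to $\mathcal P_\alpha^\uparrow$. Moreover, $\pi=1/2$ and

$$G=G_0+O(ah),\qquad G_0=\frac{1-t^2}2,\qquad\eta=t+a(\psi_\xi-t\phi_\xi)+O(a^2).$$

Integrating Eq. (12) by parts gives $J=\int(p_1p-Gp')\Lambda(\eta)$. Let $J_0$ be its value at $a=0$, and expand in $a$.

After an integration by parts where needed, each linear term is $a$ times the integral of a fixed Lipschitz function against $\phi_\xi$ or $\psi_\xi$. These have mean zero on each cell, so the linear terms are $O(ah)$. The quadratic term containing $\phi_\xi\phi_\xi'$ is $O(a^2)$ by parts. Since $\phi_\xi'=\psi_\xi/h$ and $a\le h$, we get, uniformly in $\xi$,

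$$J-J_0=-\frac{a^2}h\int G_0\Lambda'\psi_\xi^2+O(ah+a^2)\le-\kappa h^{2\alpha-1}.$$

Give $\xi$ independent uniform signs, and compare the resulting mixture with the law at $a=0$. The cell perturbations have disjoint supports and squared $\chi^2$ norms $d_j\le Ca^2h$. Hence

$$1+\chi^2=\mathbb E_{\xi,\xi'}\Big(1+\sum_j\xi_j\xi_j'd_j\Big)^n\le\prod_j\cosh(nd_j)\le\exp(Cn^2a^4h).$$

For small $c_0$, this is at most $5/4$. Le Cam's method gives risk at least $\kappa h^{2\alpha-1}$, as claimed. $\square$

### B.6 Proof of Corollary 6.1

For the upper bound, choose the scorer with the larger estimate from Thm. 5.3. The loss is at most the sum of the two estimation errors.

For the lower bound, give the first scorer the family of Sec. B.3, with the value of $\varepsilon$ fixed there. By Eq. (3), its WAUC is continuous in $\theta$. Since $[-1,1]^N$ is connected, some $\theta^\circ$ has WAUC equal to the midpoint of the two prior means.

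Given $Y$, draw a second score from the class-conditional law at $\theta^\circ$, independently of the first score. Let the instance be the pair of scores, and let the two scorers be its coordinates. Since $\pi$ does not depend on $\theta$, the second score-label law is exactly the law at $\theta^\circ$. The second score adds no information about $\theta$.

With probability tending to one, the first scorer is better by $\kappa s$ under one prior and worse by $\kappa s$ under the other. The two mixtures have vanishing total variation distance. Every learner therefore chooses wrongly with average probability $1/2-o(1)$, and its expected loss is at least $\kappa\rho_n/\log n$. $\square$
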